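# A Dichotomy for Generalized Flows over Time with Time-Varying Loss Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized flows over time model a commodity that shrinks or grows while it travels. Groß and Skutella showed that such flows are hard to optimize in general, but can be computed in the static network if all arcs share one constant loss rate. We study a loss rate $\lambda(\theta)$ that varies with time and applies to all flow, on arcs and in (unlimited) storage at all nodes, including the sink. For piecewise smooth, efficiently computable rates we obtain a complete classification.

If $\lambda$ is nonincreasing, then maximum flows and transshipments in networks with piecewise constant capacities have optimal solutions with polynomially many changes of the flow rates. They can be computed, up to an additive error $\varepsilon$ in value and flow conservation, in time polynomial in the input size and $\log(1/\varepsilon)$. For constant $\lambda$ the algorithm is exact and uses a strongly polynomial number of operations on real numbers. For every $\lambda$ that is not nonincreasing, maximum flows can require exponentially many changes, and computing their value to this precision is NP-hard. Equivalently, for ordinary flows over time whose capacities follow a common profile, the dividing line is log-concavity of the profile.

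## 1 Introduction

Goods need time to cross a network, and many of them spoil, evaporate, decay, or earn interest on the way. Flows over time, due to Ford and Fulkerson [10], capture the first effect, and generalized flows capture the second. Groß and Skutella [11] combined the two models. They found that the combination is NP-hard, but that static flow computations suffice if every arc loses the same fraction of its flow per time unit. They also pointed out that very few problems on flows over time are known to reduce to the static network.

This raises the question of which laws of loss or growth are responsible for such behavior. We answer it for losses that depend on time but not on location. A constant rate turns out to lie exactly on the boundary of the tractable cases.

*Model and Problem.* A network consists of a loopless directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs, a rational time horizon $T$, transit times $\tau_e\in\mathbb Q_{\ge0}$, and piecewise constant capacities $u_e:[0,T)\to\mathbb Q_{\ge0}$. Capacities are given by listing their pieces, and all numbers are encoded in binary. The *loss rate* is a function $\lambda:[0,T]\to\mathbb R$, where negative values stand for gains. We set

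$$\rho(\theta):=\exp\Big(-\int_0^\theta\lambda\Big),\qquad g:=1/\rho,\qquad \Phi(\theta):=\int_0^\theta g .$$

One unit of flow present at time $\theta$ becomes $\rho(\theta')/\rho(\theta)$ units at time $\theta'$, whether it travels or waits.

A *flow over time* consists of measurable inflow rates $f_e$ with $0\le f_e\le u_e$. Both $f_e$ and $u_e$ vanish at negative times. The stock of node $v$ at time $\theta$ is $\rho(\theta)\,\mathrm{ex}_v(\theta)$, where

$$\mathrm{ex}_v(\theta):=\sum_{e\in\delta^-(v)}\int_0^{\theta-\tau_e}f_e\,g\;-\sum_{e\in\delta^+(v)}\int_0^{\theta}f_e\,g. \tag{1}$$

A *breakpoint* of a piecewise constant flow is a change of the rate on some arc. We consider two problems.

- In the *generalized maximum flow over time problem* we are given a source $s$ and a sink $t$. A flow is feasible if $\mathrm{ex}_v\ge0$ for all $v\ne s$. Its value is the final stock $\rho(T)\,\mathrm{ex}_t(T)$ of the sink, and $OPT$ is the supremum of these values.
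- In the *generalized transshipment over time problem* we are given a list of triples $(v,\theta',\beta)$. Each is a supply ($\beta>0$) or a demand ($\beta<0$) at node $v$ and time $\theta'$. Let $b_v(\theta)$ be the sum of $\beta g(\theta')$ over the triples at $v$ with $\theta'\le\theta$. A flow is feasible if $b_v+\mathrm{ex}_v\ge0$ for all $v$. We minimize the *shortage* $\sum_v\sup_\theta(-b_v(\theta)-\mathrm{ex}_v(\theta))^+$, which is the additional initial stock needed to make the flow feasible.

A transshipment is *$\varepsilon$-optimal* if its shortage is within $\varepsilon$ of the minimum. For the maximum flow problem, a flow is $\varepsilon$-optimal if its value is at least $OPT-\varepsilon$ and its shortage at the nodes other than $s$ is at most $\varepsilon$.

We call $\lambda$ *regular* if it consists of finitely many bounded, continuously differentiable pieces, and $\rho$ and $\Phi$ can be evaluated to $p$ binary digits in time polynomial in $p$ and the size of the argument. The values of $\lambda$ at the ends of its pieces are ignored.

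For constant $\lambda$, the arcs have the proportional gain factors of [11]. Our model differs from that paper in three respects. Time is continuous, flow may be left over at time $T$, and stored flow is subject to the loss rate everywhere. Losses in storage also appear in [11, Theorem 10], but there the sink stores flow safely. This gives a different objective, about which we make no claim.

*Previous Work.* For $\lambda\equiv0$ and constant capacities, a maximum flow over time is obtained from one static minimum cost flow [10]. Hoppe and Tardos [13] solve the lossless transshipment problem in strongly polynomial time by submodular function minimization, also for piecewise constant capacities. See Fleischer and Tardos [9] for continuous time, and Schlöter and Skutella [15] and Sheridan and Chawla [17] for faster algorithms. Storage is essential: without it, a single change of capacity makes the maximum flow problem NP-hard and can force exponentially many breakpoints, as shown by Bläsius, Feilhauer, and Westenfelder [3].

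For proportional losses, Groß and Skutella [11] give a pseudo-polynomial exact algorithm and an FPTAS, for one source, one sink, and constant capacities. Chen et al. [5] show that arbitrary losses lead to NP-hardness even if the gain factors are encoded in binary. For a fixed time-varying rate, one can approximate $g$ by a step function and apply [13]. This takes time polynomial in $1/\varepsilon$, and thus exponential in the number of digits required. Max-flow min-cut theorems for general time-varying capacities are classical [1, 14], but they do not provide polynomial algorithms.

*Our Contribution.* Our main result is the following dichotomy.

**Theorem 1.** *Fix $T$ and a regular loss rate $\lambda$.*

*(a) If $\lambda$ is nonincreasing, both problems have piecewise constant optimal solutions with polynomially many breakpoints. An $\varepsilon$-optimal solution, and the optimal value up to $\varepsilon$, can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

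*(b) Otherwise, maximum flows can require exponentially many breakpoints, and $OPT$ cannot be computed up to $\varepsilon$ in such time unless $P=NP$. Both statements hold already for acyclic networks with constant capacities.*

By (1), the rates $f_eg$ form an ordinary flow over time with capacities $u_eg$, and $\lambda=(\log g)'$. Theorem 1 therefore also classifies lossless networks in which all capacities are scaled by a common profile $g$ with regular $(\log g)'$. Unless $P=NP$, the tractable profiles are precisely the log-concave ones. They include positive linear functions, exponentials, and Gaussian bell curves. The settings of Ford and Fulkerson and of Hoppe and Tardos correspond to $g\equiv1$.

Section 3 proves part (b). Section 4 shows that, for nonincreasing $\lambda$ and constant capacities, $OPT$ is the value of a convex program on the static network. Section 5 proves part (a). Its central step joins two static solutions by changing the utilization of every arc at most once, at positions found by linear algebra. For constant $\lambda$ of either sign, this gives an exact algorithm with a strongly polynomial number of operations (Theorem 8). Section 6 lists open questions.

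## 2 Preliminaries

For $\alpha\in[0,T]^V$ define, with oriented integrals,

$$\kappa(\alpha):=\sum_{e=(v,w)\in E}\Big(\int_{\alpha_v}^{\alpha_w-\tau_e}u_e\,g\Big)^+ .$$

We call $\alpha$ a *cut* if $\alpha_s=0$ and $\alpha_t=T$. Let $\nu$ be the minimum of $\kappa$ over all cuts. By (1), every flow satisfies

$$\sum_{v\in V}\mathrm{ex}_v(\alpha_v)=\sum_{e=(v,w)\in E}\int_{\alpha_v}^{\alpha_w-\tau_e}f_e\,g\;\le\;\kappa(\alpha). \tag{2}$$

The inequality holds arc by arc, and we call the difference the *slack* of the arc. The next theorem is a version of the results in [1, 14].

**Theorem 2.** *For every regular $\lambda$ we have $OPT=\rho(T)\,\nu$.*

*Proof.* By (2), every feasible flow has $\mathrm{ex}_t(T)\le\nu$. Conversely, let $\delta$ divide $T$, all transit times, and all times at which a capacity changes. Build the time-expanded network with step $\delta$ and uncapacitated holdover arcs. The copy of $e$ for a step gets $\delta$ times the infimum of $u_eg$ on that step as its capacity.

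A static flow in this network yields a feasible flow over time for which $f_eg$ is constant on each step. A finite static cut contains the copies of each node $v$ from some time $\alpha_v$ onwards, and its capacity is a lower Riemann sum for $\kappa(\alpha)$. These sums converge uniformly in $\alpha$ as $\delta\to0$. The static max-flow min-cut theorem completes the proof. □

Let $\mathcal C=\prod_{v\in V}\{1,\dots,k_v\}$, $|c|:=\sum_v(c_v-1)$, and $N:=\sum_v(k_v-1)$. A function $F$ on $\mathcal C$ is *submodular* if $F(c\wedge c')+F(c\vee c')\le F(c)+F(c')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. It is *separable* if it is a sum of functions of single coordinates. A *maximal chain* leads from $(1,\dots,1)$ to $(k_v)_v$ in $N$ steps, each raising one coordinate by one. Exactly one separable function agrees with $F$ on a given maximal chain.

We need the following form of submodular function minimization; compare [2, 16].

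**Lemma 1.** *Let $F$ be submodular and given by an oracle, and let $\Lambda\geq0$ be given such that $F(c)+\Lambda|c|$ is nondecreasing. With polynomially many oracle calls and arithmetic operations one can compute $\min F$, at most $N+1$ maximal chains, and convex weights $\mu_i$ with the following property. The separable functions $F_i$ that agree with $F$ on these chains satisfy $\sum_i\mu_iF_i(c)\ge\min F$ for all $c\in\mathcal C$. For rational values this can be done in polynomial time.*

*Proof.* Assume $F(1,\dots,1)=0$. Let $S:=\{(v,j):2\le j\le k_v\}$ and $S_c:=\{(v,j)\in S:j\le c_v\}$. For $X\subseteq S$, let $c(X)$ be the least $c$ with $X\subseteq S_c$. The set function

$$\hat F(X):=F(c(X))+\Lambda|c(X)|-\Lambda|X|$$

is submodular, because $c(X\cup X')=c(X)\vee c(X')$ and $c(X\cap X')\le c(X)\wedge c(X')$. Its minimum is $\min F$.

The *greedy vector* of a linear order of $S$ assigns to each element the increase of $\hat F$ when it is added to its predecessors. Schrijver's algorithm [16] computes $\min\hat F$ and a convex combination of at most $N+1$ greedy vectors $w_i$ such that $\sum_i\mu_iw_i(X)\ge\min\hat F$ for all $X$. For the bit model see [12].

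Insert the elements in the $i$-th order. Then $c(X)$ grows in one coordinate at a time, and filling in the skipped vectors gives a maximal chain. Suppose that $(v,j)$ raises $c_v$ from $j'$ to $j$. Then $w_i(v,j)+\Lambda$ is the sum of the nonnegative increments of $F+\Lambda|\cdot|$ in the steps $(v,j'+1),\dots,(v,j)$ of the chain. For all other elements, $w_i(v,j)+\Lambda=0$. Hence $w_i(S_c)\le F_i(c)$ for all $c$, and the claim follows. □

We also use a classical fact on linear complementarity, due to Chandrasekaran [4]; see also [6].

**Lemma 2.** *Let $\Delta:\mathbb R^n\to\mathbb R^n$ be affine, with $\Delta_v$ nonincreasing in $\xi_w$ for all $w\ne v$. If $\{\xi\ge y:\Delta(\xi)\ge0\}$ is nonempty, it has a componentwise least element. This element satisfies $\xi_v=y_v$ or $\Delta_v(\xi)=0$ for each $v$, and it can be found by solving at most $n$ systems of linear equations.*

## 3 Complexity for Loss Rates that Increase Somewhere

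In this section $\lambda$ is fixed, regular, and not nonincreasing. Thus there are rational times $0<\theta_1<\theta_2<T$, near which $\lambda$ is continuously differentiable, with $\lambda(\theta_1)<\lambda(\theta_2)$.

**Theorem 3.** *Unless $P=NP$, no algorithm computes $OPT$ up to an additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, even for acyclic networks with constant capacities.*

**Theorem 4.** *For every $k$ there is an acyclic network with $O(k)$ arcs, constant capacities, and size polynomial in $k$ in which no maximum flow is piecewise constant with fewer than $2^{k-1}-1$ breakpoints.*

### 3.1 Proof of Theorem 3

We first build a lossless network whose maximum flow value, as a function of the time horizon, is a parabola minus a small oscillation. The increase of $\lambda$ is then used to cancel the parabola. The lossless network is of the type introduced by Zadeh [20]. Comparing two perturbed copies of such a network is an idea of Disser and Skutella [8].

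*A lossless gadget.* For a network with constant capacities and terminals $p,q$, let $P(z):=\max_x\big(z|x|-\sum_e\tau_ex_e\big)$, where $x$ ranges over the static $p$-$q$-flows. For $z\ge0$, linear programming duality gives

$$P(z)=\min\Big\{\sum_{e=(v,w)}u_e(\pi_w-\pi_v-\tau_e)^+ :\ \pi_p=0,\ \pi_q=z\Big\}. \tag{3}$$

Truncating $\pi$ to $[0,z]$ does not increase the sum.

Let $\omega_0,\dots,\omega_k$ be positive integers whose partial sums $W_i:=\omega_0+\dots+\omega_i$ satisfy $\omega_i\ge W_{i-1}$, where $W_{-1}:=0$. The network $\mathcal N_{-1}$ has two terminals $p_{-1},q_{-1}$ and no arcs. We obtain $\mathcal N_i$ from $\mathcal N_{i-1}$ by adding new terminals $p_i,q_i$ and four arcs of capacity $W_i$:

- $(p_i,p_{i-1})$ and $(q_{i-1},q_i)$ with transit time $0$;
- $(p_i,q_{i-1})$ and $(p_{i-1},q_i)$ with transit time $W_i$.

Let $Y_i:=\{2\sum_{j\in J}\omega_j: J\subseteq\{0,\dots,i\}\}$.

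*Claim.* The function $P_i$ of $\mathcal N_i$ satisfies $P_i(z)=\frac12\big(z^2-\operatorname{dist}(z,Y_i)^2\big)$ for all real $z$.

*Proof.* This holds for $i=-1$, where $Y_{-1}=\{0\}$. A static flow in $\mathcal N_i$ sends some amount $\chi\le2W_{i-1}\le W_i$ through $\mathcal N_{i-1}$. This leaves capacity $W_i-\chi$ on each of the two outer paths, which have length $W_i$. With $z':=\min\{z,2W_i-z\}$ we get

$$P_i(z)=2W_i(z-W_i)^++P_{i-1}(z').$$

The function $z^2/2$ satisfies the same recursion. Moreover, $Y_{i-1}\subseteq[0,W_i]$ and $Y_i=Y_{i-1}\cup(2W_i-Y_{i-1})$. Hence $\operatorname{dist}(z,Y_i)=\operatorname{dist}(z',Y_{i-1})$. □

*Encoding SUBSET SUM.* Let $a_1,\dots,a_k$ and $B\le\sum_ia_i$ be nonnegative integers. Put

$$Q:=1+\sum_ia_i,\qquad \omega_0=\omega_0':=2Q,\qquad \omega_i':=3Q\,2^{i-1},\qquad \omega_i:=\omega_i'+a_i\quad(1\le i\le k).$$

For $i\ge1$ we have $0<\omega_i-W_{i-1}=Q+a_i-\sum_{j<i}a_j<\omega_0$, and the same bounds hold for the primed sequence. Let $Y,Y'$ be the sets $Y_k$ of the two sequences, and let $R:=2W_k$.

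Let $\mathcal N$ be the parallel composition, between terminals $p$ and $q$, of three networks:

- the gadget for $\omega$;
- an arc with transit time $2B$ and capacity $R$, followed by the gadget for $\omega'$;
- an arc with transit time $0$ and capacity $2B$.

By the claim, for $z\ge0$ the function of $\mathcal N$ is

$$P(z)=z^2+2B^2-\Psi(z),\qquad \Psi(z):=\tfrac12\operatorname{dist}(z,Y)^2+\tfrac12\operatorname{dist}(z-2B,Y')^2. \tag{4}$$

Consecutive elements of $Y$ differ by $2\omega_0$ or by some $2(\omega_i-W_{i-1})\le2\omega_0-2$. The midpoints of the gaps of length $2\omega_0$ form the set

$$Z:=\Big\{\omega_0+2\sum_{j\in J}\omega_j: J\subseteq\{1,\dots,k\}\Big\}.$$

Define $Z'$ in the same way for $\omega'$. For $z\in[0,R]$, the point $z-2B$ is within $\omega_0-2$ of the convex hull of $Y'$. Hence both distances in (4) are at most $\omega_0$. The first equals $\omega_0$ on $Z$, and it is at most $\omega_0-1$ if $\operatorname{dist}(z,Z)\ge1$. The same holds for the second distance and $2B+Z'$.

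Since $|\sum_{j\in J}a_j-B|<Q$ for all $J$, the sets $Z$ and $2B+Z'$ meet if and only if some subset of the $a_j$ sums to $B$. Both sets consist of even integers. Therefore

$$\max_{[0,R]}\Psi=\omega_0^2\ \text{ for YES-instances},\qquad \max_{[0,R]}\Psi\le\omega_0^2-1\ \text{ for NO-instances}. \tag{5}$$

*The instance with losses.* Let $U$ be the total capacity of $\mathcal N$. Let $\eta>0$ be a small rational number, fixed below, and put $\sigma:=\eta\,g(\theta_2)$. We multiply all transit times of $\mathcal N$ by $\eta$ and add a source $s$, a sink $t$, and the following arcs.

First, we add an arc $(s,q)$ with transit time $\theta_2-\theta_1$ and capacity $U_1$, and an arc $(q,t)$ with transit time $0$ and capacity $U_2$. Here $U_i$ is a rational number within $\eta$ of

$$\frac{2g(\theta_2)}{\eta\,(\lambda(\theta_2)-\lambda(\theta_1))\,g(\theta_i)}.$$

The values $\lambda(\theta_i)$ can be computed to any precision in polynomial time from difference quotients of $\rho$.

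Second, each node $v$ of $\mathcal N$ gets two *guard arcs* of capacity $M\ge(U+U_1+U_2)\max g/\min g$. The guard arc $(v,t)$ has transit time $T-\theta_2$. The guard arc $(s,v)$ has transit time $\theta_2+\eta R$, except that $(s,p)$ has transit time $\theta_2$.

Call a cut *confined* if $\alpha_v=\theta_2+\eta\pi_v$ with $\pi_v\in[0,R]$ for all nodes $v$ of $\mathcal N$, and $\pi_p=0$. Guard arcs contribute nothing to a confined cut. If some $\alpha_v$ is at distance $\delta$ from its permitted range, moving it there saves at least $M\delta\min g$ on a guard arc. It costs at most $(U+U_1+U_2)\delta\max g$ on the other arcs. Thus some minimum cut is confined.

Consider a confined cut and let $z:=\pi_q$. Below, the constants in $O(\cdot)$ do not depend on the instance. The arcs of $\mathcal N$ contribute

$$\sigma\sum_{e=(v,w)}u_e(\pi_w-\pi_v-\tau_e)^++O(\eta^2R^2U),$$

where $\tau_e$ is the transit time before scaling. Since $g'=\lambda g$, Taylor's theorem gives

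$$\Phi(\theta_i+\eta z)=\Phi(\theta_i)+g(\theta_i)\big(\eta z+\tfrac12\lambda(\theta_i)\eta^2z^2\big)+O(\eta^3R^3).$$

The two remaining arcs therefore contribute

$$\Pi(z):=U_1\Phi(\theta_1+\eta z)+U_2\big(\Phi(T)-\Phi(\theta_2+\eta z)\big)=\Pi(0)-\sigma z^2+O(\eta^2R^3). \tag{6}$$

We choose $\eta$ as a sufficiently small constant divided by $R^2(R+U)$. Then each error term is at most $\sigma/20$, and the instance has polynomial size. By (3) and (4),

$$\Big|\,\nu-\Pi(0)-\sigma\big(2B^2-\max_{[0,R]}\Psi\big)\Big|\le\sigma/10 .$$

By (5) and Theorem 2, knowing $OPT$ up to $\rho(T)\sigma/10$ decides the SUBSET SUM instance. □

### 3.2 Proof of Theorem 4

We use the network above with $a_1=\dots=a_k=B=0$. Then $Z=\{2,8,14,\dots\}$ has $2^k$ elements, and all of them maximize $\Psi$. Hence for every $z\in Z$ there is a confined cut with $\alpha_q=\theta_2+\eta z$ and $\kappa(\alpha)\le\nu+\sigma/5$.

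Let $f$ be a maximum flow. By (2), the excess $\mathrm{ex}_q(\alpha_q)$ and the slacks of all arcs sum to at most $\sigma/5$ for each of these cuts.

Let $J(z)$ be the contribution of the arcs of $\mathcal N$ to $\mathrm{ex}_q(\theta_2+\eta z)$. Add to this excess the slacks of the two arcs in (6) and of the guard arc $(q,t)$. The result is $J(z)+\Pi(z)$ minus a constant that depends only on $f$. By (6), on $Z$ the function $J(z)-\sigma z^2$ is therefore within $\sigma$ of a constant.

Now take three consecutive elements $z-6,z,z+6$ of $Z$. Suppose that, on the arcs of $\mathcal N$ entering $q$, the flow arriving during the corresponding time interval was sent at constant rates. Then $J$ is affine on $[z-6,z+6]$ up to an error $O(\eta^2R^2U)$, which we may assume to be at most $\sigma$. So at these three points the parabola $\sigma z^2$ is within $2\sigma$ of an affine function. This is impossible, because at the middle point it lies $36\sigma$ below its chord.

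Each such interval thus yields a breakpoint in its interior. There are $2^{k-1}-1$ of them with disjoint interiors. □

## 4 Nonincreasing Loss Rates

From now on $\lambda$ is nonincreasing. We measure time by the clock $y=\Phi(\theta)$ and define the cumulative departure and arrival capacities

$$D_e(\Phi(\theta)):=\int_0^\theta u_e\,g,\qquad A_e(\Phi(\theta)):=\int_0^{\theta-\tau_e}u_e\,g .$$

In the coordinates $y_v=\Phi(\alpha_v)$ we have

$$\kappa(y)=\sum_{e=(v,w)\in E}\big(A_e(y_w)-D_e(y_v)\big)^+. \tag{7}$$

Let $0=\vartheta_0<\dots<\vartheta_K=T$ contain the times of all supplies and demands. For every arc $e$ and every time $\theta\ge0$ at which $u_e$ changes, including $\theta=0$, let the list also contain $\theta$ and $\min\{\theta+\tau_e,T\}$. Then $K$ is linear in the number of input items.

**Lemma 3.** *On each interval $[\Phi(\vartheta_{j-1}),\Phi(\vartheta_j)]$, the function $D_e$ is affine and $A_e$ is convex. If $u_e$ is constant, this holds on all of $[0,\Phi(T)]$.*

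*Proof.* At $y=\Phi(\theta)$ the derivative of $D_e$ is $u_e(\theta)$. The derivative of $A_e$ is $0$ for $\theta<\tau_e$, and otherwise it is

$$u_e(\theta-\tau_e)\,\frac{g(\theta-\tau_e)}{g(\theta)}=u_e(\theta-\tau_e)\exp\Big(-\int_{\theta-\tau_e}^{\theta}\lambda\Big).$$

The last factor is the gain factor of flow that leaves $e$ at time $\theta$. It is nondecreasing in $\theta$ because $\lambda$ is nonincreasing. □

Together with Theorem 2 this proves the following.

**Theorem 5.** *For nonincreasing $\lambda$ and constant capacities, $OPT/\rho(T)$ is the minimum of the convex function (7) over all $y\in[0,\Phi(T)]^V$ with $y_s=0$ and $y_t=\Phi(T)$.*

For $\lambda\equiv0$ this program is the dual of the minimum cost flow problem of Ford and Fulkerson. For constant $\lambda$ it is the dual of a static generalized minimum cost flow problem. In general it has the form of the dual of a concave generalized flow problem, as studied by Végh [19].

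## 5 Computing Optimal Flows and Transshipments

Two tasks remain. With changing capacities or several terminals, the function to be minimized is convex only on each of exponentially many boxes. Moreover, we need a flow and not only its value.

As in [13], we use submodular function minimization for the first task. As in [15], we obtain the flow as a convex combination of flows that belong to maximal chains. The new ingredient is the construction of these flows in Section 5.2.

### 5.1 Slot Networks

Think of the capacity of an arc as a continuous sequence of slots. At clock reading $y$, slot $D_e(y)$ enters the arc and slot $A_e(y)$ leaves it. A flow specifies to what extent each slot is filled.

**Definition 1.** *A* slot network *is a loopless directed graph with the following data.*

- *Each node $v$ has closed intervals $I_{v,1},\dots,I_{v,k_v}$, called* cells, *and numbers $b_{v,1},\dots,b_{v,k_v}$. Each cell begins where the previous one ends. A cell may be a single point.*
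- *Each arc $e=(v,w)$ has nondecreasing Lipschitz functions $D_e$ and $A_e$, defined on the union of the cells of $v$ and of $w$, respectively. On every cell, $D_e$ is affine and $A_e$ is convex.*

A *loading* $\varphi$ consists of measurable functions $\varphi_e:\mathbb R\to[0,1]$. With $X_e(\zeta):=\int_0^\zeta\varphi_e$ we define

$$h_v(r):=\sum_{e\in\delta^-(v)}X_e(A_e(r))-\sum_{e\in\delta^+(v)}X_e(D_e(r)),\qquad h_v[j]:=\min_{r\in I_{v,j}}h_v(r),$$

$$\operatorname{val}(\varphi):=\sum_{v\in V}\min_j\big(b_{v,j}+h_v[j]\big).$$

For $c\in\mathcal C$, let $I_c:=\prod_vI_{v,c_v}$ and $b(c):=\sum_vb_{v,c_v}$. Let $F(c)$ be the minimum of (7) over the box $I_c$. As in (2), we have $\sum_vh_v(y_v)\le\kappa(y)$, and hence

$$\operatorname{val}(\varphi)\le F(c)+b(c)\qquad\text{for all }\varphi\text{ and }c. \tag{8}$$

The function $\kappa$ is submodular, since $(a-d)^+$ is submodular and $A_e,D_e$ are nondecreasing. If $y\in I_c$ and $y'\in I_{c'}$, then $y\wedge y'\in I_{c\wedge c'}$ and $y\vee y'\in I_{c\vee c'}$. This has two standard consequences; compare Topkis [18]. First, $F$ is submodular. Second, if $c\le c'$ and $y,y'$ minimize $\kappa$ on $I_c,I_{c'}$, then $y\vee y'$ also minimizes $\kappa$ on $I_{c'}$.

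**Definition 2.** *A* static solution *for $c$ consists of numbers $x_e\in[0,1]$ and nondecreasing affine functions $\ell_e$ with $\ell_e\le A_e$ on $I_{w,c_w}$, for all arcs $e=(v,w)$, such that the affine functions*

$$H_v:=\sum_{e\in\delta^-(v)}x_e\ell_e-\sum_{e\in\delta^+(v)}x_eD_e$$

*satisfy $\sum_v\min_{I_{v,c_v}}H_v=F(c)$.*

A static solution exists by the subgradient optimality condition for the convex function $\kappa$ on $I_c$. Here $x_e$ is the multiplier of the term of $e$, and $\ell_e$ is a tangent of $A_e$ at a minimizer. On a one-point cell we take $\ell_e$ constant. By *solving the box* $c$ we mean computing a minimizer of $\kappa$ on $I_c$ and a static solution.

For every static solution and every minimizer $y$ we have

$$F(c)\le\sum_vH_v(y_v)\le\sum_{e=(v,w)}x_e\big(A_e(y_w)-D_e(y_v)\big)\le\kappa(y)=F(c).$$

Equality throughout yields:

- **(C1)** $y_v$ minimizes $H_v$ on $I_{v,c_v}$.
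- **(C2)** $\ell_e(y_w)=A_e(y_w)$ if $x_e>0$.
- **(C3)** $x_e=1$ if $A_e(y_w)>D_e(y_v)$, and $x_e=0$ if $A_e(y_w)<D_e(y_v)$.

### 5.2 Switching Between Static Solutions

Let $c'$ arise from $c$ by raising the coordinate of one node $z$ by one. Let $y\le y'$ be minimizers on $I_c$ and $I_{c'}$, and let $(x,\ell)$ and $(x',\ell')$ be static solutions with functions $H_v$ and $H_v'$. For an arc $e=(v,w)$ we write

$$d_e:=D_e(y_v),\qquad a_e:=A_e(y_w),\qquad d_e':=D_e(y_v'),\qquad a_e':=A_e(y_w').$$

**Lemma 4.** *By solving at most $n$ linear systems, one can find a point $\xi\in I_c\cap I_{c'}$ with $y\le\xi\le y'$ and, for each arc with $x_e\ne x_e'$, a slot $S_e$ with*

$$\max\{a_e,d_e\}\le S_e\le\min\{a_e',d_e'\} \tag{9}$$

*such that the following holds. Let $\varphi_e$ equal $x_e$ below $S_e$ and $x'_e$ above $S_e$, with $\varphi_e\equiv x_e$ if $x_e=x_e'$. Then for all nodes $v$:*

1. *$h_v\ge h_v(y_v)$ on $[y_v,\xi_v]$;*
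2. *$h_v\ge h_v(y_v')$ on $[\xi_v,y_v']$;*
3. *$h_v(y_v)=h_v(y_v')$ if $v\ne z$.*

*Proof.* We first consider an arbitrary $\xi\in I_c\cap I_{c'}$ with $y\le\xi\le y'$. Thus $\xi_z$ is the common endpoint of the two cells of $z$, and every other $\xi_v$ ranges over $[y_v,y_v']$.

Call $e=(v,w)$ *rising* if $x_e<x_e'$ and *falling* if $x_e>x_e'$. By (C3), rising arcs satisfy $a_e\le d_e\le d_e'\le a_e'$, and falling arcs satisfy $d_e\le a_e\le a_e'\le d_e'$. Define

$$S_e:=\begin{cases}D_e(\xi_v)&\text{if $e$ is rising,}\\ \ell_e(\xi_w)&\text{if $e$ is falling.}\end{cases}$$

For a falling arc we have $x_e>0$, so (C2) gives $a_e=\ell_e(y_w)\le S_e\le A_e(\xi_w)\le a_e'$. Hence (9) holds in both cases.

*Property 1.* Let $r\in[y_v,\xi_v]$. An arc leaving $v$ has $\varphi_e\le x_e$ on $(d_e,D_e(r))$. This is clear unless the arc is rising, and then $D_e(r)\le S_e$. Thus

$$X_e(D_e(r))-X_e(d_e)\le x_e\,(D_e(r)-d_e).$$

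For an arc entering $v$ we claim that

$$X_e(A_e(r))-X_e(a_e)\ge x_e\,(\ell_e(r)-\ell_e(y_v)).$$

This is trivial for $x_e=0$. Otherwise $a_e=\ell_e(y_v)\le\ell_e(r)\le A_e(r)$, and $\varphi_e\ge x_e$ on $(a_e,\ell_e(r))$, because a falling arc has $\ell_e(r)\le S_e$. Summing up and using (C1), we obtain $h_v(r)-h_v(y_v)\ge H_v(r)-H_v(y_v)\ge0$.

*Property 2.* Let $r\in[\xi_v,y_v']$. An arc leaving $v$ has $\varphi_e\ge x_e'$ on $(D_e(r),d_e')$, because a rising arc has $D_e(r)\ge S_e$. An arc entering $v$ has $\varphi_e\le x_e'$ on $(A_e(r),a_e')$, because a falling arc has $A_e(r)\ge A_e(\xi_v)\ge S_e$. By (C2), we also have $x_e'(a_e'-A_e(r))\le x_e'(\ell_e'(y_v')-\ell_e'(r))$. Summing up, we obtain $h_v(y_v')-h_v(r)\le H_v'(y_v')-H_v'(r)\le0$.

*Property 3.* We now choose $\xi$. For $v\ne z$ let $\Delta_v(\xi):=h_v(y_v')-h_v(y_v)$. By (9), an arc $e=(v,w)$ with $x_e\ne x_e'$ contributes a constant plus $(x_e'-x_e)S_e$ to $\Delta_v$, and a constant minus $(x_e'-x_e)S_e$ to $\Delta_w$. By the definition of $S_e$, the map $\Delta$ is therefore affine in $(\xi_v)_{v\neq z}$, and each $\Delta_v$ is nonincreasing in all coordinates other than $\xi_v$. We extend $\Delta$ affinely to all real vectors.

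Property 1 gives $\Delta_v\ge0$ whenever $\xi_v=y_v'$. So $(y_v')_{v\ne z}$ belongs to the set in Lemma 2, and the least element $\xi$ of this set satisfies $y\le\xi\le y'$. For each $v\ne z$ we have $\Delta_v(\xi)=0$ or $\xi_v=y_v$. In the latter case Property 2 gives $\Delta_v(\xi)\le0$, so again $\Delta_v(\xi)=0$. □

Using $\ell_e$ in place of $A_e$ for the falling arcs is what keeps this system linear for an arbitrary nonincreasing loss rate.

**Lemma 5.** *For every maximal chain $c^0,\dots,c^N$ there is a piecewise constant loading with at most $N$ jumps per arc such that $\sum_vh_v[c_v^i]=F(c^i)$ for all $i$. It is found by solving $N+1$ boxes and applying Lemma 4 $N$ times.*

*Proof.* Solve the boxes $c^i$ and denote the minimizers by $y^i$ and the static solutions by $(x^i,\ell^i)$. Replacing $y^{i+1}$ by $y^i\vee y^{i+1}$ in turn, we may assume $y^0\le\dots\le y^N$. Lemma 4 for the pair $c^i,c^{i+1}$ gives $\xi^i$ and slots $S_e^i$. Define

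$$\varphi_e(\zeta):=x_e^0+\sum_{i:\;x^{i+1}_e\neq x^i_e,\ S_e^i\le\zeta}\big(x_e^{i+1}-x_e^i\big).$$

By (9), the slots $S_e^i$ are nondecreasing in $i$, so $\varphi_e$ takes only the values $x_e^i$. Also by (9), $\varphi$ agrees with the loading of step $i$ on all slots that enter or leave an arc between $y^i$ and $y^{i+1}$. Hence Properties 1–3 of every step hold for $\varphi$.

Slots that enter or leave before $y^0$ are loaded according to $x^0$. So $\ell^0_e\le A_e$, (C1), and (C2) give $h_v(r)\ge h_v(y_v^0)$ for $r\le y_v^0$. In the same way, $h_v(r)\ge h_v(y_v^N)$ for $r\ge y_v^N$.

Let $\xi_v^{-1}$ and $\xi_v^N$ be the first and last points of the cells of $v$. We have shown that $y_v^i$ minimizes $h_v$ on $[\xi_v^{i-1},\xi_v^i]$ for all $i$. The intervals with $c_v^i=j$ together form the cell $I_{v,j}$, and their minima coincide by Property 3. Hence $h_v[c_v^i]=h_v(y_v^i)$.

Finally, $\varphi_e=x_e^i$ between $D_e(y_v^i)$ and $A_e(y_w^i)$ by (9). With (C3) this gives $\sum_vh_v(y_v^i)=\kappa(y^i)=F(c^i)$. □

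**Algorithm 1.** *Let a slot network be given.*

1. *Apply Lemma 1 to $F+b$, evaluating $F$ by solving boxes. Use $\Lambda:=\sum_e(\max A_e-\min D_e)^++2\max_{v,j}|b_{v,j}|$.*
2. *For each maximal chain returned, compute a loading $\varphi^i$ by Lemma 5.*
3. *Return $\min(F+b)$ and the loading $\varphi:=\sum_i\mu_i\varphi^i$.*

**Theorem 6.** *Algorithm 1 returns a loading with at most $N(N+1)$ jumps per arc and $\operatorname{val}(\varphi)=\min(F+b)$. This loading maximizes $\operatorname{val}$. The algorithm solves polynomially many boxes and performs polynomially many further arithmetic operations.*

*Proof.* For the loading $\varphi^i$, the function $c\mapsto\sum_v(b_{v,c_v}+h_v[c_v])$ is separable. By Lemma 5 it agrees with $F+b$ on the $i$-th chain, so it is the $i$-th separable function of Lemma 1.

Since $h_v$ is linear in the loading, $h_v[j]$ is concave in it. By Lemma 1, the loading $\varphi$ therefore satisfies $\sum_v(b_{v,c_v}+h_v[c_v])\ge\min(F+b)$ for every $c$. This means $\operatorname{val}(\varphi)\ge\min(F+b)$, and (8) completes the proof. □

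### 5.3 Exact Solutions

We return to flows over time, with $A_e$ and $D_e$ as in Section 4. A loading defines the flow

$$f_e(\theta):=u_e(\theta)\,\varphi_e\big(D_e(\Phi(\theta))\big), \tag{10}$$

and every flow arises in this way up to a null set. Substitution in (1) gives $\mathrm{ex}_v(\theta)=h_v(\Phi(\theta))$.

*Transshipments.* Give each node $v$ the following cells:

- the point $0$, with number $0$;
- the intervals $[\Phi(\vartheta_{j-1}),\Phi(\vartheta_j)]$, with numbers $b_v(\vartheta_{j-1})$;
- the point $\Phi(T)$, with number $b_v(T)$.

By Lemma 3 this is a slot network. As $h_v$ is continuous and $h_v(0)=0$, the shortage of the flow (10) equals $-\operatorname{val}(\varphi)$. Algorithm 1 thus minimizes the shortage.

*Maximum flows.* We run Algorithm 1 twice. In the first run, $s$ has only the cell $\{0\}$, $t$ has only the cell $\{\Phi(T)\}$, and all $b_{v,j}$ are zero. This yields $\nu$.

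The second run solves a transshipment instance. It has a supply of at least $\sum_eD_e(\Phi(T))$ at $s$ at time $0$, and a demand of $\rho(T)\nu$ at $t$ at time $T$. Its minimum shortage is zero by Theorem 2, so we obtain a maximum flow.

Since $N\le n(K+1)$, Theorem 6 gives the following.

**Theorem 7.** *For nonincreasing $\lambda$, both problems have piecewise constant optimal solutions with $O(n^2K^2)$ breakpoints per arc.*

For a constant rate, the boxes can be solved exactly.

**Theorem 8.** *For constant $\lambda$ of either sign, both problems can be solved exactly with a number of operations on real numbers that is polynomial in $n$, $m$, and $K$. Apart from arithmetic and comparisons, only evaluations of $\exp$ on the input and of $\log$ on the output are needed.*

*Proof.* Now $A_e$ is affine on each cell, so minimizing $\kappa$ on a box is a linear program. Its dual has one equation per node. Each variable $x_e\in[0,1]$ occurs only in the equations of the two endpoints of $e$, and each remaining variable occurs in one equation. This is a static generalized minimum cost flow problem. Dadush, Koh, Natura, Olver, and Végh [7] compute primal and dual optimal solutions of such problems in strongly polynomial time.

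The claim follows from Theorem 6. Exponentials are needed to set up the slot network, and logarithms to convert clock readings back into times. □

### 5.4 A Polynomial Algorithm for All Nonincreasing Rates

The next theorem completes the proof of Theorem 1.

**Theorem 9.** *Let $\lambda$ be nonincreasing with $2^{-L}\le\rho\le2^L$, and let oracles evaluate $\rho$ and $\Phi$ to any requested precision. For both problems, an $\varepsilon$-optimal solution with rational rates and breakpoints, and the optimal value up to $\varepsilon$, can be computed in time polynomial in the input size, $L$, and $\log(1/\varepsilon)$.*

*Proof.* We replace the slot network by a nearby rational one and solve that one exactly.

Map each interval $[\Phi(\vartheta_{j-1}),\Phi(\vartheta_j)]$ affinely onto $[j-1,j]$. This preserves Definition 1. Since $\Phi$ and its inverse are $2^L$-Lipschitz, we can evaluate $A_e$ and $D_e$ on $[0,K]$ to any precision in polynomial time by bisection. Their Lipschitz constants have polynomial encoding length.

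*Rounding.* Let $1/\eta$ be a power of two.

- At each integer $j$, let $\tilde D_e(j)$ approximate $D_e(j)+\eta j$ within $\eta/2$. Interpolate linearly.
- At each multiple $r$ of $\eta$, let $\tilde A_e(r)$ approximate $A_e(r)+\eta r^2$ within $\eta^3/4$. Interpolate linearly. These values are computed on demand by a fixed deterministic procedure.
- Round each $b_{v,j}$ within $\eta$.

The function $\tilde D_e$ is nondecreasing and affine on every cell. On the grid, the first differences of $\eta r^2$ are at least $\eta^3$, and its second differences equal $2\eta^3$. Hence $\tilde A_e$ is nondecreasing and convex on every cell, and we again have a slot network.

Given $\delta>0$, we choose $\eta$ so that all data change by at most $\delta$. Then $\log(1/\eta)$ is polynomial in the input size, $L$, and $\log(1/\delta)$. Since every $X_e$ is $1$-Lipschitz, both $\operatorname{val}(\varphi)$ and $F+b$ change by at most $(2m+n)\delta$.

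*Solving a box.* In the rounded network, a box is solved by the linear program

$$\min\sum_e t_e\quad\text{s.t.}\quad y\in I_c,\quad t_e\ge0,\quad t_e\ge\ell(y_w)-\tilde D_e(y_v),$$

where $e=(v,w)$ ranges over the arcs and $\ell$ over the linear pieces of $\tilde A_e$ on $I_{w,c_w}$. There are exponentially many constraints, each of polynomial size. To separate, it suffices to test the piece at $y_w$.

The ellipsoid method [12, Chapter 6] finds in polynomial time an exact primal optimum and an exact dual optimum of polynomial support. Let $x_e$ be the sum of the multipliers of the pieces of $e$. Let $\ell_e$ be the corresponding weighted average of these pieces, or any piece if $x_e=0$. By linear programming duality, this is a static solution.

The linear systems of Lemma 4 have coefficients of polynomial size. So Algorithm 1 runs in polynomial time, and its loading is optimal for the original slot network up to $2(2m+n)\delta$.

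*Output.* The flow (10) has rational rates. We replace its polynomially many breakpoints by rational times in the same order, found by bisection, whose slots differ from the true ones by at most $\delta$. Each replacement changes an excess by at most $\delta$. For maximum flows, the second run uses a rational lower estimate of $\nu$ obtained from the first run.

Altogether, the errors in shortage and value are at most $2^L\delta$ times a polynomial in $n$, $m$, and $K$. We choose $\delta$ accordingly. □

## 6 Conclusion

For a regular loss rate that applies uniformly to all flow, monotonicity decides both the structure and the complexity of generalized flows over time. If the rate never increases, optimal flows and transshipments can be assembled from polynomially many static solutions. If it increases anywhere, however slightly, maximum flows can need exponentially many breakpoints, and their value is NP-hard to compute to high precision.

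Our algorithm relies on general submodular function minimization and, for nonconstant rates, on the ellipsoid method. A practical combinatorial algorithm, perhaps based on [19], would be of interest. Another natural question is whether a similar classification exists for loss rates that depend on location as well as time.
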